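# CASS–STIGLITZ THEOREMS FOR A SINGLE JUMP-DIFFUSION MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract:** An investor satisfies two-fund separation if the composition of her optimal stock portfolio does not depend on her wealth. In a Black–Scholes market every investor does. We ask who does in one given market with jumps. Our markets have constant coefficients, a nondegenerate diffusion part and bounded jumps of finite intensity. Investors maximize utility of terminal wealth, with relative risk aversion in a compact interval above a solvency threshold (zero if there are finitely many jump sizes). For $d\ge4$ stocks, any nonzero Lévy measure of downward jumps and almost every drift and covariance, we prove that only CRRA investors separate at arbitrarily long horizons. The same holds for jumps of both signs once $d$ atoms with generic masses are added to the Lévy measure. If the jumps are downward and some portfolio without jumps has a nonzero excess return, we obtain an exact dichotomy for every $d\ge2$ and each single horizon: either all investors separate or only CRRA investors do.

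AMS 2020 Classification: 91G10, 93E20, 60G51, 35B50

## 1. INTRODUCTION

The mutual fund theorem of Merton (1971) says that in a Black–Scholes market every investor divides her wealth between the bond and one fund of stocks. Outside this model, separation has been characterized in two ways. Cass and Stiglitz (1970) fix the investor and require separation *in all markets*, which forces hyperbolic absolute risk aversion. Ross (1978) fixes the market and requires separation *for all investors*, which restricts the return distribution. Schachermayer, Sîrbu and Taflin (2009) prove results of both kinds in continuous time, with arbitrary wealth processes as funds. In particular, they show that a smooth Inada utility function on $(0,\infty)$ which separates in all Brownian markets has constant relative risk aversion (CRRA). None of these converses decides whether a given investor separates in a given market.

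Bäuerle and Rieder (2012) have a result which needs only one market. They formulate Howard's policy improvement algorithm for jump-diffusions and use the fact that a control is optimal exactly when it cannot be improved. For one stock with upward jumps and a sufficiently large drift, they deduce that a constant positive fraction of wealth is optimal only for CRRA utility. This suggests that one market with jumps might replace the whole family of markets in the theorem of Cass and Stiglitz. The difficulty is that a constant fraction gives a linear equation for marginal utility. Separation leaves the amount invested in the fund as a second unknown function, and the equations are nonlinear and nonlocal.

We show that one market is typically enough. We consider $d$ stocks with constant coefficients, a nondegenerate diffusion part and a finite Lévy measure with compact support. Relative risk aversion is assumed to lie in a compact subinterval of $(\gamma_0,\infty)$. The threshold $\gamma_0$ keeps the solvency constraint from binding, and it is zero if there are finitely many jump sizes. Our main results are:

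- Let $d\ge4$ and fix any nonzero Lévy measure of downward jumps, however small. For almost every drift and covariance, *every* non-CRRA investor violates separation at *all* sufficiently long horizons. For a general Lévy measure this remains true after adding $d$ atoms with generic masses (Theorem 4.1).
- Let $d\ge2$, let the jumps be downward, and suppose that some portfolio without jumps has a nonzero excess return. If Merton's portfolio has no jumps, all investors separate. Otherwise separation at a single horizon forces CRRA utility (Theorem 4.2).

The exceptional set in the first result cannot be dispensed with. Example 4.4 gives markets without a common fund in which a non-CRRA investor holds constant proportions.

Optimal CRRA portfolios in Lévy markets are well understood, see Nutz (2012). Aït-Sahalia, Cacho-Diaz and Hurd (2009) obtain three-fund separation in a model with one jump factor, and our second result determines who can do with two funds when this factor has one sign. Cawston and Vostrikova (2013) ask for which preferences the optimal martingale measure preserves the Lévy property. That hypothesis fixes the price of every jump, whereas separation constrains only finitely many averages. We use the observation of Kramkov and Sîrbu (2006) that value functions inherit bounds on relative risk aversion, and turn it into a strong maximum principle. For comparison principles for risk tolerance in the Black–Scholes model see Xia (2011).

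Section 2 introduces the market and the improvement step. Section 3 gives a criterion on the market, valid in every dimension $d\ge2$, under which only CRRA investors separate at long horizons. Section 4 contains the two main theorems and the example. The regularity of the value function is proved in the Appendix.

## 2. THE MODEL

Let $W$ be a $d$-dimensional Brownian motion and $\tilde N$ an independent compensated Poisson random measure with Lévy measure $\nu$. We use the augmented filtration which they generate. The bond has price 1 and the stock prices satisfy

$$dS^j_t=S^j_{t-}\Big(b_j\,dt+(\sigma\,dW_t)_j+\int z_j\,\tilde N(dt,dz)\Big),\qquad j=1,\dots,d.$$

Throughout, $b\neq0$, the $d\times d$ matrix $\sigma$ is invertible and $\Sigma:=\sigma\sigma^T$. The measure $\nu$ is finite, $\nu(\{0\})=0$, and its support $Z$ is a compact subset of $(-1,\infty)^d$.

A predictable process $(\pi_t)$ of fractions of wealth is admissible if

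$$dX^\pi_t=X^\pi_{t-}\,\pi_t\cdot\Big(b\,dt+\sigma\,dW_t+\int z\,\tilde N(dt,dz)\Big),\qquad X^\pi_0=1,$$

is well defined and has a strictly positive solution. With $\tau$ denoting the remaining time, the value function of an investor with utility function $U$ is

$$J(\tau,x):=\sup_\pi \mathbb E\,U(xX^\pi_\tau),\qquad x>0.$$

A constant interest rate $r$ is covered by reading $b$ as the excess return and replacing $x$ by $xe^{r\tau}$.

For $0<c_1\le c_2<\infty$ let $\mathcal U(c_1,c_2)$ be the convex set of all $f\in C^1(0,\infty)$ such that $f'>0$, $x^{c_1}f'(x)$ is nonincreasing and $x^{c_2}f'(x)$ is nondecreasing. Equivalently, $f'>0$ is locally Lipschitz and the relative risk aversion

$$\rho_f(x):=-\frac{xf''(x)}{f'(x)}$$

lies in $[c_1,c_2]$ wherever it exists. We call $f$ a CRRA function if $\rho_f$ is constant.

Let $D:=\{\pi\in\mathbb R^d:1+\pi\cdot z>0\text{ for all }z\in Z\}$ and write $\ell=\ell(\pi,z):=\log(1+\pi\cdot z)$. For $\pi\in D$ and a bounded measurable function $g$ put

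$$\Phi(\pi,g):=b-g(0)\Sigma\pi+\int z\Big(\exp\Big(-\int_0^{\ell}g(t)\,dt\Big)-1\Big)\nu(dz).$$

Numbers $\gamma$ are identified with constant functions. Since $\pi\cdot z$ and $\ell$ have the same sign, $\pi\cdot\Phi(\pi,g)$ is decreasing in $g$. Hence the sets $P_\gamma:=\{\pi\in D:\pi\cdot\Phi(\pi,\gamma)\ge0\}$ decrease in $\gamma$. We define

$$\gamma_0:=\inf\{\gamma>0:P_\gamma\text{ is compact}\},\qquad \mathcal U:=\bigcup_{\gamma_0<c_1\le c_2<\infty}\mathcal U(c_1,c_2).$$

On $P_\gamma$ we have $\gamma\,\pi\cdot\Sigma\pi\le\pi\cdot b$. Thus $P_\gamma$ is bounded and

$$\gamma_0\le|\sigma^{-1}b|\,\max_{z\in Z}|\sigma^{-1}z|.$$

If $Z$ is finite, then $\pi\cdot\Phi(\pi,\gamma)\to-\infty$ at the boundary of $D$, so $\gamma_0=0$. From now on $c_1>\gamma_0$, and $C$ denotes constants which may change from line to line.

The generator of the wealth process under a constant portfolio $\pi$ is

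$$\mathcal A^\pi f(x):=xf'(x)\,\pi\cdot b+\tfrac12x^2f''(x)\,\pi\cdot\Sigma\pi+\int\big(f(xe^\ell)-f(x)-xf'(x)\,\pi\cdot z\big)\nu(dz).$$

In the variable $s=\log x$ it becomes the translation invariant operator

$$L^\pi w=a(\pi)w_{ss}+\beta(\pi)w_s+\int\big(w(s+\ell)-w(s)\big)\nu(dz),\tag{2.1}$$

where $a(\pi):=\frac12\pi\cdot\Sigma\pi$ and $\beta(\pi):=\pi\cdot b-a(\pi)-\int\pi\cdot z\,\nu(dz)$. The improvement step consists of maximizing the generator over $\pi$.

**Lemma 2.1.** *There is a compact set $P\subset D\setminus\{0\}$, depending only on the market and on $c_1,c_2$, with the following properties.*

a) *Let $f\in\mathcal U(c_1,c_2)$ be twice differentiable at $x$. Then $\pi\mapsto\mathcal A^\pi f(x)$ has a unique maximizer $\pi_f(x)$ in $D$. It lies in $P$ and is the only solution of*

$$b-\rho_f(x)\Sigma\pi+\int z\Big(\frac{f'(x(1+\pi\cdot z))}{f'(x)}-1\Big)\nu(dz)=0.\tag{2.2}$$

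b) *Fix $\ell_0>\max_{P\times Z}|\ell|$. For $f,\bar f\in\mathcal U(c_1,c_2)\cap C^2$ we have*

$$|\pi_f(x)-\pi_{\bar f}(\bar x)|\le C\sup_{|t|\le\ell_0}|\rho_f(xe^t)-\rho_{\bar f}(\bar xe^t)|.$$

*Proof.* a) The function is strictly concave. Its gradient is $xf'(x)\Phi(\pi,g)$ with $g(t):=\rho_f(xe^t)$, and $\Phi(\pi,g)$ is the left side of (2.2). Outside $P_{c_1}$ we have $\pi\cdot\Phi(\pi,g)\le\pi\cdot\Phi(\pi,c_1)<0$. Moving $\pi$ towards $0$ therefore increases the function until the compact set $P_{c_1}$ is reached, so the maximum is attained there. On this set $|\Phi(\pi,g)-b|\le C|\pi|$, which gives $|\pi_f(x)|\ge|b|/C$.

b) Let $\Phi(\pi,g)=\Phi(\bar\pi,\bar g)=0$ be the two equations. By concavity of the jump term,

$$c_1(\pi-\bar\pi)\cdot\Sigma(\pi-\bar\pi)\le(\pi-\bar\pi)\cdot\big(\Phi(\bar\pi,g)-\Phi(\pi,g)\big)=(\pi-\bar\pi)\cdot\big(\Phi(\bar\pi,g)-\Phi(\bar\pi,\bar g)\big).$$

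The last difference is bounded by $C\sup_{|t|\le\ell_0}|g-\bar g|$. $\square$

For $\gamma>\gamma_0$ we denote by $\pi_\gamma$ the zero of $\Phi(\cdot,\gamma)$. It is the optimal portfolio of the CRRA investor with risk aversion $\gamma$.

The improvement step has a dual form. For $f\in\mathcal U(c_1,c_2)$ let $f^*(y):=\inf_{x>0}(xy-f(x))$. Then $(f^*)'=(f')^{-1}$, so $f^*\in\mathcal U(1/c_2,1/c_1)$ and $\rho_{f^*}(f'(x))=1/\rho_f(x)$. Let $\mathcal K$ be the set of pairs $k=(u,\varphi)$, with $u\in\mathbb R^d$ and $\varphi:Z\to(0,\infty)$ continuous, such that

$$b-\Sigma u+\int z(\varphi(z)-1)\nu(dz)=0.\tag{2.3}$$

By Girsanov's theorem, the stochastic exponential $Y^k$ of $-u\cdot\sigma W+\int(\varphi-1)\,d\tilde N$ is the density process of an equivalent martingale measure. Its generator is

$$\mathcal B^kh(y):=\tfrac12y^2h''(y)\,u\cdot\Sigma u+\int\big(h(y\varphi)-h(y)-yh'(y)(\varphi-1)\big)d\nu.$$

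**Lemma 2.2.** *In the situation of Lemma 2.1 a) let $y=f'(x)$. Then*

$$\max_{k\in\mathcal K}\mathcal B^kf^*(y)=-\max_{\pi\in D}\mathcal A^\pi f(x).$$

*The left maximum is attained at $u=\rho_f(x)\pi_f(x)$ and $\varphi(z)=f'(x(1+\pi_f(x)\cdot z))/y$.*

*Proof.* Write $\rho=\rho_f(x)$. From $f(x)+f^*(y)=xy$ and (2.3) we obtain

$$\mathcal A^\pi f(x)+\mathcal B^kf^*(y)=-\frac{xy}{2\rho}\,|\sigma^T(u-\rho\pi)|^2+\int\big(f(xe^\ell)+f^*(y\varphi)-xe^\ell y\varphi\big)d\nu.$$

Both terms are nonpositive. They vanish for $\pi=\pi_f(x)$ and the stated pair, which belongs to $\mathcal K$ by (2.2). $\square$

Put $w(\tau,s):=J(\tau,e^s)$. The next statement is proved in the Appendix.

**Proposition 2.3.** *Let $U\in\mathcal U(c_1,c_2)$.*

a) *We have $J(\tau,\cdot)\in\mathcal U(c_1,c_2)$ for all $\tau$, and $J(\tau,\cdot)\to U$ pointwise as $\tau\downarrow0$.*

b) *The functions $J$ and $J_x$ belong to $C^{1,2}((0,\infty)^2)$, and $J_\tau=\max_{\pi\in P}\mathcal A^\pi J$. Put*

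$$\rho(\tau,x):=\rho_{J(\tau,\cdot)}(x),\qquad\pi^*(\tau,x):=\pi_{J(\tau,\cdot)}(x).$$

*For every horizon $T$ and initial wealth $x$ an optimal strategy exists, and it satisfies $\pi_t=\pi^*(T-t,xX^\pi_{t-})$ almost everywhere.*

c) *Let $\tau_1>0$. On $\{\tau\ge\tau_1\}$ the derivatives $w_\tau,w_{ss},w_{sss},w_{s\tau}$ are bounded in absolute value by $Cw_s$, and $\rho,\pi^*$ are Lipschitz in $(\tau,\log x)$. If $\tau_n\to\infty$ and $s_n\in\mathbb R$, then the functions*

$$\frac{w(\tau_n+\tau,s_n+s)-w(\tau_n,s_n)}{w_s(\tau_n,s_n)}\tag{2.4}$$

*have a subsequence which converges in $C^{1,2}_{loc}(\mathbb R^2)$.*

d) *If $J(\tau,\cdot)$ is a CRRA function for one $\tau>0$, then so is $U$.*

**Definition 2.4.** A utility function $U\in\mathcal U$ *separates at the horizon* $\tau>0$ if the vectors $\pi^*(\tau,x)$, $x>0$, lie on one line through the origin.

This line is the investor's fund. It may depend on $U$ and on $\tau$, and no condition is imposed on the amount invested in it. CRRA investors separate at all horizons.

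## 3. RIGIDITY OF OPTIMAL PORTFOLIOS

For $\gamma>\gamma_0$, $\ell=\ell(\pi_\gamma,z)$ and $\zeta\in\mathbb C$ define

$$K_\gamma(\zeta):=\Sigma\pi_\gamma+\int z\,e^{-\gamma\ell}\int_0^\ell e^{\zeta t}dt\;\nu(dz),\qquad K_\gamma(i\infty):=\Sigma\pi_\gamma.$$

Up to sign, this is the response of the first order condition to a perturbation $x^\zeta$ of the relative risk aversion. We consider two conditions, which involve only CRRA portfolios:

- **(R1)** For $\gamma\ne\gamma'$, the vectors $\pi_\gamma$ and $\pi_{\gamma'}$ are linearly independent.
- **(R2)** For all $\omega\in[0,\infty]$, the vectors $K_\gamma(i\omega)$ and $K_\gamma(-1)$ are linearly independent over $\mathbb C$.

The first lemma needs neither of them. It shows that at long horizons an arbitrary investor holds almost a CRRA portfolio wherever her risk aversion is almost extremal. By dynamic programming and Proposition 2.3 a), applied with $J(\tau,\cdot)$ in place of $U$, the function $\sup_x\rho(\tau,x)$ is nonincreasing in $\tau$ and $\inf_x\rho(\tau,x)$ is nondecreasing. We denote their limits as $\tau\to\infty$ by $\gamma^+$ and $\gamma^-$.

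**Lemma 3.1.** *Let $U\in\mathcal U$ and $\tau_n\to\infty$. Along a subsequence there are wealth levels $x_n^\pm$ such that $\pi^*(\tau_n,x_n^\pm)\to\pi_{\gamma^\pm}$.*

*Proof.* Choose $x_n^+=e^{s_n}$ with $\rho(\tau_n,x_n^+)\to\gamma^+$, and let $\bar w$ be a limit of (2.4). Then $\bar w_s>0$ and $\bar w_\tau=\max_{\pi\in P}L^\pi\bar w$ on $\mathbb R^2$. The risk aversion $\bar\rho=1-\bar w_{ss}/\bar w_s$ satisfies $\gamma^-\le\bar\rho\le\gamma^+$ and $\bar\rho(0,0)=\gamma^+$.

Put $p:=1-\gamma^+$ and, for $h>0$,

$$q_h(\tau,s):=h^{-2}\Big(e^{-ph/2}\big(\bar w(\tau,s+h)-\bar w(\tau,s)\big)-e^{ph/2}\big(\bar w(\tau,s)-\bar w(\tau,s-h)\big)\Big).$$

The inequality $\bar\rho\le\gamma^+$ means that $e^{-ps}\bar w_s$ is nondecreasing in $s$. Hence $q_h\ge0$. Moreover, locally uniformly as $h\to0$,

$$q_h\to\bar w_{ss}-p\bar w_s=(\gamma^+-\bar\rho)\bar w_s.$$

Fix $(\tau,s)$ and let $\pi\in P$ be the maximizer at this point. The function $(\partial_\tau-L^\pi)\bar w$ vanishes at $(\tau,s)$ and is nonnegative at $(\tau,s\pm h)$. The two shifted terms enter $q_h$ with positive coefficients, so $(\partial_\tau-L^\pi)q_h\ge0$ at $(\tau,s)$. Using $\int q_h(\tau,s+\ell)\,d\nu\ge0$ we get

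$$\partial_\tau q_h-a\,\partial_{ss}q_h-\beta\,\partial_sq_h+\nu(Z)q_h\ge0.$$

Here $a$ and $\beta$ are bounded functions of $(\tau,s)$ which do not depend on $h$, and $a$ is bounded away from zero.

We apply the weak Harnack inequality of Krylov and Safonov (see Lieberman (1996), Chapter VII). For each compact set $E\subset\{\tau<0\}$ it gives $\varepsilon,C>0$, independent of $h$, with

$$\|q_h\|_{L^\varepsilon(E)}\le Cq_h(0,0).$$

Letting $h\to0$ shows that $\bar\rho=\gamma^+$ for $\tau<0$, and by continuity for $\tau=0$. Thus $\rho(\tau_n,x_n^+e^t)\to\gamma^+$ locally uniformly in $t$. Lemma 2.1 b) yields $\pi^*(\tau_n,x_n^+)\to\pi_{\gamma^+}$.

For $\gamma^-$ choose $x_n^-$ accordingly, and write the limit as $\bar J(\tau,x)=\bar w(\tau,\log x)$. Its conjugate $\bar J^*(\tau,y)$ is of class $C^{1,2}$, and $\bar J^*_\tau(\tau,y)=-\bar J_\tau(\tau,x)$ for $y=\bar J_x(\tau,x)$. By Lemma 2.2,

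$$\bar J^*_\tau=\max_{k\in\mathcal K}\mathcal B^k\bar J^*.$$

In the variable $\log y$ the operators $\mathcal B^k$ again have the form (2.1), with jumps $\log\varphi$. At the maximizers their coefficients are bounded and $\frac12u\cdot\Sigma u$ is bounded away from zero. The relative risk aversion of $\bar J^*$ is $1/\bar\rho$, which attains its global maximum $1/\gamma^-$ at $(\tau,y)=(0,1)$. The preceding argument therefore applies to $\bar J^*$ and gives $\bar\rho(0,\cdot)\equiv\gamma^-$. We conclude as before. $\square$

The second lemma shows that, under (R2), the only separating functions near a CRRA function are CRRA functions.

**Lemma 3.2.** *Suppose that* (R2) *holds at some $\gamma>\gamma_0$. Then there is an $\varepsilon>0$ with the following property. If $f\in\mathcal U\cap C^2$, $\sup_x|\rho_f(x)-\gamma|\le\varepsilon$ and all $\pi_f(x)$ lie on one line through the origin, then $\rho_f$ is constant.*

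*Proof.* The map $\Phi$ is continuously Fréchet differentiable near $(\pi_\gamma,\gamma)$ in $\mathbb R^d\times C[-\ell_0,\ell_0]$. At this point

$$-\partial_\pi\Phi=H:=\gamma\Sigma+\gamma\int zz^Te^{-(\gamma+1)\ell}\nu(dz),$$

$$-\partial_g\Phi\,\eta=\eta(0)\Sigma\pi_\gamma+\int z\,e^{-\gamma\ell}\int_0^\ell\eta(t)\,dt\;\nu(dz).$$

The matrix $H$ is positive definite and $H\pi_\gamma=\gamma K_\gamma(-1)$. By the implicit function theorem, the zero $\Pi(g)$ of $\Phi(\cdot,g)$ is a $C^1$ function of $g$ near $\gamma$. So is its direction $\Psi(g):=\Pi(g)/|\Pi(g)|$.

For a bounded continuous function $\eta$ on $\mathbb R$ put $T\eta(s):=\Psi'(\gamma)\,\eta(s+\cdot)$. The operator $T$ is convolution with an $\mathbb R^d$-valued measure consisting of a point mass at $0$ and an integrable density. If $Q$ is the orthogonal projection onto $\pi_\gamma^\perp$, its Fourier multiplier is

$$m(\omega)=-|\pi_\gamma|^{-1}QH^{-1}K_\gamma(i\omega).$$

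The kernel of $QH^{-1}$ in $\mathbb C^d$ is spanned by $K_\gamma(-1)$. Hence (R2) and $m(-\omega)=\overline{m(\omega)}$ show that $m$ has no zero on $\mathbb R\cup\{\infty\}$.

Wiener's lemma states that if the sum of a constant and an $L^1$ Fourier transform has no zero on $\mathbb R\cup\{\infty\}$, then its reciprocal has the same form. Applied to $|m|^2$, it shows that $\bar m/|m|^2$ is the multiplier of a finite vector measure. This measure provides a left inverse of $T$, so

$$\|\eta\|_\infty\le C\|T\eta\|_\infty.\tag{3.1}$$

Now let $g_s(t):=\rho_f(e^{s+t})$. For small $\varepsilon$ the vectors $\pi_f(e^s)=\Pi(g_s)$ are collinear and close to $\pi_\gamma\neq0$. Therefore $\Psi(g_s)$ does not depend on $s$. Fix $h\in\mathbb R$ and put $\eta(s):=\rho_f(e^{s+h})-\rho_f(e^s)$. The mean value inequality gives

$$|T\eta(s)|=\big|\Psi(g_{s+h})-\Psi(g_s)-\Psi'(\gamma)(g_{s+h}-g_s)\big|\le\delta(\varepsilon)\|\eta\|_\infty,$$

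where $\delta(\varepsilon):=\sup_{\|g-\gamma\|\le\varepsilon}\|\Psi'(g)-\Psi'(\gamma)\|$ tends to $0$ with $\varepsilon$. If $C\delta(\varepsilon)<1$, then (3.1) forces $\eta=0$ for every $h$. $\square$

**Theorem 3.3.** *Suppose that* (R1) *and* (R2) *hold for all $\gamma,\gamma'\in[c_1,c_2]\subset(\gamma_0,\infty)$. If $U\in\mathcal U(c_1,c_2)$ separates at a sequence of horizons $\tau_n\to\infty$, then $U$ is a CRRA function.*

*Proof.* The vectors $\pi^*(\tau_n,x_n^+)$ and $\pi^*(\tau_n,x_n^-)$ of Lemma 3.1 are linearly dependent. Hence so are their limits $\pi_{\gamma^+}$ and $\pi_{\gamma^-}$. By (R1) we have $\gamma^+=\gamma^-$, which means that $\rho(\tau_n,\cdot)$ converges uniformly to this constant. By Lemma 3.2, $J(\tau_n,\cdot)$ is a CRRA function for large $n$. Proposition 2.3 d) completes the proof. $\square$

## 4. APPLICATIONS

We now turn to two questions:

- Which investors separate in a typical market with jumps?
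- Which investors separate in a prescribed market with fewer jump factors than stocks?

We use the following crash condition:

- **(C)** There is a $\xi\in\mathbb R^d$ with $\xi\cdot z<0$ for $\nu$-almost all $z$.

It says that some portfolio loses at every jump. If all jumps are downward, it holds with $\xi=(1,\dots,1)$. Below, "almost every" refers to Lebesgue measure, with $\Sigma$ ranging over the positive definite symmetric matrices.

**Theorem 4.1.** *Let $d\ge4$ and consider one of the following two families of markets.*

(i) *The measure $\nu\ne0$ is fixed and satisfies* (C). *The parameters are $(b,\Sigma)$.*

(ii) *We have $\nu=\nu_0+\sum_{j=1}^d\lambda_j\delta_{z^{(j)}}$, where $\nu_0$ is any fixed Lévy measure as in Section 2 and $z^{(1)},\dots,z^{(d)}\in(-1,\infty)^d$ is a fixed basis of $\mathbb R^d$. The parameters are $(b,\Sigma,\lambda)$ with $\lambda\in(0,\infty)^d$.*

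*Then the following holds for almost every value of the parameters. For each $U\in\mathcal U$ which is not a CRRA function there is a $\tau(U)<\infty$ such that $U$ separates at no horizon $\tau\ge\tau(U)$. Moreover, CRRA investors in $\mathcal U$ with different risk aversions hold different funds.*

*Proof.* By Theorem 3.3 it suffices to show that, for almost all parameters, (R1) and (R2) hold on the whole of $(\gamma_0,\infty)$. For $u\ne0$ with $u/\gamma\in D$ and $\ell=\ell(u/\gamma,z)$ put

$$\Theta(u,\gamma):=\int z(e^{-\gamma\ell}-1)\nu(dz),\qquad\kappa(u,\gamma,\zeta):=\int z\,e^{-\gamma\ell}\int_0^\ell e^{\zeta t}dt\;\nu(dz),$$

and $\kappa(u,\gamma,i\infty):=0$. These functions are smooth and do not involve $b$ or $\Sigma$. For $u=\gamma\pi_\gamma$ we have

$$b=\Sigma u-\Theta(u,\gamma),\qquad K_\gamma(\zeta)=\gamma^{-1}\Sigma u+\kappa(u,\gamma,\zeta).\tag{4.1}$$

*Step 1.* We claim that if (R1) or (R2) fails, then for some $\gamma$ the vector $u=\gamma\pi_\gamma$ satisfies an equation of one of two types:

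**(I)** $\Sigma u=F(u,\gamma,t_1,t_2)$ for some real $t_1,t_2$. Here $F$ belongs to a finite list of smooth functions, defined on open sets and depending only on $\nu$.

**(II)** $\int z\,h(u\cdot z)\,\nu(dz)=0$, where either

$$h(y)=(1+y/\gamma)^{-\gamma}-(1+y/\gamma')^{-\gamma'}\quad\text{for some }\gamma'>\gamma,$$

or $h(y)=e^{-\gamma\ell}(\ell-1+e^{-\ell})$ with $\ell=\log(1+y/\gamma)$.

Both functions $h$ vanish at $0$ and are strictly positive elsewhere. For the first one this holds because $\gamma\log(1+y/\gamma)$ is strictly increasing in $\gamma$ when $y\ne0$.

Suppose that (R1) fails. Then $\gamma'\pi_{\gamma'}=\alpha u$ for some $\gamma'>\gamma$ and $\alpha\neq0$. By (4.1),

$$(1-\alpha)\Sigma u=\Theta(u,\gamma)-\Theta(\alpha u,\gamma').$$

This is of type (I) if $\alpha\ne1$ and of type (II) if $\alpha=1$.

Suppose that (R2) fails. Since $K_\gamma(-1)\ne0$, we have $K_\gamma(i\omega)=cK_\gamma(-1)$ for some $c\in\mathbb C$. Therefore

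$$\Delta:=\kappa(u,\gamma,-1)-\kappa(u,\gamma,i\omega)=(1-c)K_\gamma(-1).$$

If $c\ne1$, the real vector $K_\gamma(-1)$ equals $\alpha\operatorname{Re}\Delta$ or $\alpha\operatorname{Im}\Delta$ for a real $\alpha$. By (4.1) this is of type (I) with parameters $(\alpha,\omega)$, or with $\alpha$ alone if $\omega=\infty$.

If $c=1$, then $\Delta=0$. For $\omega=0$ this is (II) with the second function $h$. For $\omega=\infty$ we use

$$\pi_\gamma\cdot\Delta=\int(e^\ell-1)^2e^{-(\gamma+1)\ell}\,\nu(dz).$$

For $0<\omega<\infty$ we use the identity

$$\int_0^\ell(e^{-t}-e^{\zeta t})\,dt=\frac{1+\zeta}{\zeta}\,e^{-\ell}\int_0^\ell e^t(1-e^{\zeta t})\,dt,$$

which gives

$$\operatorname{Re}\Big(\frac{i\omega}{1+i\omega}\,\pi_\gamma\cdot\Delta\Big)=\int(e^\ell-1)e^{-(\gamma+1)\ell}\int_0^\ell e^t(1-\cos\omega t)\,dt\;\nu(dz).$$

In both cases the integrand is strictly positive for $\ell\ne0$. Hence $u\cdot z=0$ for $\nu$-almost all $z$, and (II) holds trivially. This proves the claim.

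*Step 2.* We show that each type of equation, together with $b=\Sigma u-\Theta(u,\gamma)$, confines the parameters to a null set. The sets in question are projections of locally closed subsets of Euclidean spaces. They are therefore $\sigma$-compact, and Fubini's theorem may be used.

For type (I) fix $\nu$ and let $n:=d(d+1)/2$. Since $u\ne0$, the linear map $\Sigma\mapsto\Sigma u$ from symmetric matrices to $\mathbb R^d$ is onto. The solutions $(\Sigma,u,\gamma,t_1,t_2)$ of (I) thus form a smooth manifold of dimension $n+3$. The pair $(b,\Sigma)\in\mathbb R^{d+n}$ is a smooth function on it. Its range is a null set because $d>3$.

For type (II) in family (i), take the scalar product with $\xi$. It follows that $u\cdot z=0$ for $\nu$-almost all $z$. Then $\Theta(u,\gamma)=0$ and $b\in\Sigma Z^\perp$, which for each $\Sigma$ is a proper subspace.

For type (II) in family (ii), fix $\Sigma$ and the nonempty set $I:=\{j:u\cdot z^{(j)}\ne0\}$. Then $u$ ranges over a manifold of dimension $|I|$, and (II) reads

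$$\sum_{j\in I}\lambda_j\,h(u\cdot z^{(j)})\,z^{(j)}=-\int z\,h(u\cdot z)\,\nu_0(dz).$$

This determines $\lambda_j$, $j\in I$, as smooth functions of $(u,\gamma,\gamma')$. Consequently $(b,\lambda)\in\mathbb R^{2d}$ is a smooth function of $u,\gamma,\gamma'$ and the remaining $\lambda_j$. These are at most $d+2<2d$ real variables, so the range is again a null set. $\square$

For the second question we need no exceptional set, and a single horizon is enough. The assumption $b\notin\operatorname{span}Z$ below says that some portfolio without jumps has a nonzero excess return.

**Theorem 4.2.** *Let $d\ge2$, and suppose that* (C) *holds and $b\notin\operatorname{span}Z$.*

a) *If $\Sigma^{-1}b$ is orthogonal to $Z$, then every $U\in\mathcal U$ separates at every horizon, with the fund $\Sigma^{-1}b$.*

b) *Otherwise, every $U\in\mathcal U$ which separates at one horizon $\tau>0$ is a CRRA function.*

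*Proof.* In case a) the vector $\Sigma^{-1}b/\rho(\tau,x)$ solves (2.2).

In case b) put $f:=J(\tau,\cdot)$ and let $R(x):=x/\rho_f(x)$ be its risk tolerance. By Proposition 2.3, $R$ has a bounded continuous derivative and $x/c_2\le R(x)\le x/c_1$.

Choose $\vartheta\perp Z$ with $\vartheta\cdot b\ne0$. By (2.2), the collinear vectors $u=\rho_f(x)\pi_f(x)$ all satisfy $\vartheta\cdot\Sigma u=\vartheta\cdot b$. Hence $u$ does not depend on $x$. Write

$$y:=u\cdot z,\qquad x_z:=x+yR(x),\qquad\varphi(x,z):=\frac{f'(x_z)}{f'(x)}=\exp\Big(-\int_x^{x_z}\frac{dt}{R(t)}\Big).$$

Then $e^{-\ell_0}\le x_z/x\le e^{\ell_0}$, and (2.2) becomes

$$\int z\,(\varphi(x,z)-1)\,\nu(dz)=\Sigma u-b,\qquad x>0.\tag{4.2}$$

We have $\nu(y\ne0)>0$, since otherwise $u=\Sigma^{-1}b$ would be orthogonal to $Z$. Take the scalar product of (4.2) with $u$ and differentiate in $x$. This gives

$$\int\frac{\varphi(x,z)}{R(x_z)}\;y\,\Big(R(x_z)-R(x)-R'(x)(x_z-x)\Big)\nu(dz)=0.\tag{4.3}$$

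Thus $R'(x)$ is a weighted mean of difference quotients of $R$. We exploit this by a compactness argument modelled on the usual proof of the Choquet–Deny lemma (see Feller (1971), Chapter XI).

Let $M:=\sup R'$ and choose $x_n$ with $R'(x_n)\to M$. The functions $R(x_nx)/x_n$ also satisfy (4.2) and (4.3). A subsequence converges locally uniformly to a positive function $\bar R$, and $\bar R(x)-Mx$ is nonincreasing. In the limit, (4.2) and (4.3) hold for $\bar R$ at $x=1$, with $M$ in place of $R'(x)$.

The integrand in (4.3) is now nonpositive, so it vanishes $\nu$-almost everywhere. By monotonicity, $\bar R$ is affine with slope $M$ between $1$ and $1+y\bar R(1)$ for $\nu$-almost all $z$. For these $z$ we have $1+My>0$, and the limit of (4.2) reads

$$\int z\,(\varphi_M(y)-1)\,\nu(dz)=\Sigma u-b,\qquad\varphi_M(y):=\exp\Big(-\int_0^y\frac{dt}{1+Mt}\Big).$$

The same argument gives this equation with $m:=\inf R'$ in place of $M$. Subtracting the two, we obtain

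$$\int\xi\cdot z\,\big(\varphi_M(y)-\varphi_m(y)\big)\nu(dz)=0.$$

If $M>m$, then $\varphi_M(y)>\varphi_m(y)$ whenever $y\ne0$, which contradicts (C). Hence $R$ is affine, and $x/c_2\le R(x)\le x/c_1$ shows that it is linear. So $J(\tau,\cdot)$ is a CRRA function, and Proposition 2.3 d) applies. $\square$

**Remark 4.3.** Suppose there is a single crash factor, i.e. $\nu\neq0$ is concentrated on a half-line $\{tv:t>0\}$. If $b$ is a multiple of $v$, then (2.2) shows that everyone holds the fund $\Sigma^{-1}v$. Theorem 4.2 covers all other cases. Thus all investors in $\mathcal U$ separate if $b\in\mathbb Rv$ or $v\cdot\Sigma^{-1}b=0$. For all other parameters, every non-CRRA investor in $\mathcal U$ needs two stock funds at every horizon.

Without (C), a market can belong to neither side of this dichotomy.

**Example 4.4.** Fix $\omega>0$ and distinct numbers $l_1,\dots,l_d>0$ with $\sin(\omega l_j)=-1$. Consider independent stocks with $\Sigma=(2/\omega)\,\mathrm{Id}$. Stock $j$ is multiplied by $e^{l_j}$ at rate $1/(1-e^{-l_j})$ and by $e^{-l_j}$ at rate $1/(e^{l_j}-1)$. Put $\pi:=(1,\dots,1)$ and choose $b$ so that $\Phi(\pi,1)=0$. Then $\pi$ is the log-optimal portfolio, and the $j$-th component of $K_1(\zeta)$ is

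$$\frac2\omega+\int_{-l_j}^{l_j}e^{\zeta t}dt=\frac2\omega+\frac{2\sinh(\zeta l_j)}{\zeta}.$$

In particular $K_1(i\omega)=0$. For $0<\varepsilon<1/(1+\omega)$ the function

$$U(x):=\log x+\frac\varepsilon\omega\sin(\omega\log x)$$

belongs to $\mathcal U$ and is not a CRRA function. The value $J^\pi$ of the constant strategy $\pi$ satisfies

$$J^\pi_x(\tau,x)=x^{-1}+\varepsilon\operatorname{Re}\big(x^{i\omega-1}\,\mathbb E(X_\tau^\pi)^{i\omega}\big).$$

After multiplication by $f'(x)$, the left side of (2.2) is linear in $f'$. For $f'(x)=x^{\zeta-1}$ it equals $x^{\zeta-1}\big(\Phi(\pi,1)+\zeta K_1(\zeta)\big)$, which vanishes for $\zeta=0$ and $\zeta=i\omega$. So the improvement step applied to $J^\pi$ returns $\pi$. As in Theorem 3.1 of Bäuerle and Rieder (2012), Itô's formula for $J^\pi$ along the optimal strategy, which stays in $P$, gives $J\le J^\pi$. Hence the constant portfolio $\pi$ is optimal for $U$ at all horizons.

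For $d\ge2$ this market has no common fund. Indeed, at $\gamma=1$ we have $d\pi_\gamma/d\gamma=-H^{-1}K_1(0)$ and $\pi=H^{-1}K_1(-1)$. These vectors are not parallel, because $(1/\omega+l)/(1/\omega+\sinh l)$ is strictly decreasing in $l>0$. For $d=1$ the example shows that Theorem 4.3 of Bäuerle and Rieder (2012), which assumes upward jumps, does not extend to jumps of both signs.

**Remark 4.5.** Theorem 4.1 makes no statement about short horizons or about $d\in\{2,3\}$. In those dimensions Theorems 3.3 and 4.2 apply when their assumptions hold. Utility functions outside $\mathcal U$, such as the exponential one, are not covered by our results.

## 5. APPENDIX

*Proof of Proposition 2.3.* For $f\in\mathcal U(c_1,c_2)$ write $S_\tau f$ for the value function with utility $f$ and horizon $\tau$. We use the dynamic programming principle in the form $J(\tau+\delta,\cdot)=S_\delta J(\tau,\cdot)$.

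*Step 1: bounds on risk aversion.* Both $f$ and $f^*$ grow at most like powers at $0$ and $\infty$. For constant $\pi\in D$, $k\in\mathcal K$ and $y=f'(x)$, the inequality $f(X)+f^*(Y)\le XY$ gives

$$\mathbb Ef(xX_\tau^\pi)\le S_\tau f(x)\le xy-\mathbb Ef^*(yY^k_\tau)<\infty.\tag{5.1}$$

Note that $k_0:=(\Sigma^{-1}b,1)\in\mathcal K$. Since $U'(2x)\le2^{-c_1}U'(x)$, the function $U$ satisfies the Inada conditions and has asymptotic elasticity less than 1 (cf. Kramkov and Sîrbu (2006), Lemma 3).

Theorem 2.2 of Kramkov and Schachermayer (1999) therefore applies. It states that an optimal wealth process exists (it is strictly positive by the Inada conditions), that $J(\tau,\cdot)$ is a strictly concave $C^1$ function satisfying the Inada conditions, and that

$$J^*(\tau,y)=\max_{Y\in\mathcal Y}\mathbb EU^*(yY).$$

Here $\mathcal Y$ is a set of nonnegative random variables with $\mathbb EY\le1$ which does not depend on $y$.

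Let $U_c$ be a primitive of $x^{-c}$. The function $x^cf'(x)$ is nondecreasing if and only if $f$ is a convex function of $U_c$. This means that for $\theta\in(0,1)$,

$$f(x_1)\le\theta f(x_0)+(1-\theta)f(x_2)\quad\text{whenever}\quad U_c(x_1)=\theta U_c(x_0)+(1-\theta)U_c(x_2).$$

The relation on the right is preserved when all $x_j$ are multiplied by the same positive number. Multiply them by $X^\pi_\tau$, with $\pi$ optimal for $x_1$, and take expectations. This shows that $J(\tau,\cdot)$ inherits the property from $U$, with $c=c_2$. In the same way $J^*(\tau,\cdot)$ inherits it from $U^*$, with $c=1/c_1$. Hence $J(\tau,\cdot)\in\mathcal U(c_1,c_2)$.

*Step 2: the HJB equation holds almost everywhere.* Taylor's formula gives

$$|f^*(yt)-f^*(y)-xy(t-1)|\le Cxy\,(t-1)^2(t^C+t^{-C}),\qquad t>0.$$

So (5.1) with $\pi=0$ and $k=k_0$ yields

$$0\le S_\delta f(x)-f(x)\le C\delta\,xf'(x),\qquad\delta\le1.\tag{5.2}$$

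This completes the proof of a).

Now let $f$ be twice differentiable at $x$, and insert the maximizers of Lemmas 2.1 and 2.2 in (5.1). We condition on the number of jumps and use the second order expansions of $f$ at $x$ and of $f^*$ at $y$. The two bounds are then $f(x)+\delta\mathcal A^\pi f(x)+o(\delta)$ and $f(x)-\delta\mathcal B^kf^*(y)+o(\delta)$. By Lemma 2.2,

$$\lim_{\delta\downarrow0}\frac{S_\delta f(x)-f(x)}{\delta}=\max_{\pi\in P}\mathcal A^\pi f(x).\tag{5.3}$$

By a) we have $|w_{ss}|\le Cw_s$, so $w_s(\tau,s)$ is comparable to $w(\tau,s+1)-w(\tau,s)$. By (5.2), the logarithm of this difference is Lipschitz in $\tau$. Therefore

$$w_s(\tau',s')\le Ce^{C(|\tau-\tau'|+|s-s'|)}\,w_s(\tau,s).\tag{5.4}$$

In particular $w_\tau$, $w_s$ and $w_{ss}$ are locally bounded weak derivatives, and (5.3) gives

$$w_\tau=\max_{\pi\in P}L^\pi w\quad\text{almost everywhere.}\tag{5.5}$$

*Step 3: regularity.* Normalize $w$ as in (2.4) around an arbitrary point with time coordinate at least $\tau_1$. By (5.2) and (5.4), all local estimates in this step are uniform in that point.

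Let $q$ be a difference quotient of $w$ in $\tau$. It is locally bounded, uniformly in the increment. By (5.5) we have $L^\pi q\le q_\tau\le L^{\pi'}q$ almost everywhere, where $\pi,\pi'\in P$ are the maximizers at the two times. Taking a pointwise convex combination, we see that $q$ is a strong solution of

$$q_\tau=aq_{ss}+\beta q_s+r,$$

with measurable, locally bounded $a,\beta,r$ and with $a$ bounded away from zero. The integral terms are included in $r$. The Krylov–Safonov estimate (Lieberman (1996), Chapter VII) bounds an interior Hölder norm of $q$ in terms of these bounds. Hence $w_\tau$ is Hölder continuous.

By interpolation between the bounds on $w_\tau$ and $w_{ss}$, the function $w_s$ is Hölder continuous as well. Solving (5.5) for the second derivative gives

$$w_{ss}=\min_{\pi\in P}\frac1{a(\pi)}\Big(w_\tau-\beta(\pi)w_s-\int\big(w(\tau,s+\ell)-w(\tau,s)\big)d\nu\Big).$$

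So $w_{ss}$ is Hölder continuous, and $w\in C^{1,2}$ is a classical solution. The Arzelà–Ascoli theorem gives the compactness statement in c).

Next let $q$ be a difference quotient in $\tau$ or in $s$. By the envelope theorem,

$$q_\tau=\int_0^1L^{\pi(\theta)}q\,d\theta,$$

where $\pi(\theta)$ is the maximizer for the convex combination, with weight $\theta$, of $w$ and its translate. These combinations correspond to functions in $\mathcal U(c_1,c_2)$ with Hölder continuous risk aversion. By Lemma 2.1 b), the coefficients and the integral term of this equation are Hölder continuous, uniformly in the increment.

The interior Schauder estimate (Lieberman (1996), Chapter IV) now bounds $q_\tau,q_s,q_{ss}$ in a Hölder norm. Thus $w_s\in C^{1,2}$, the derivative bounds in c) hold, and $\rho=1-w_{ss}/w_s$ is Lipschitz. By Lemma 2.1 b), so is $\pi^*$. This proves c).

If $\pi$ is optimal for the horizon $T$, then $J(T-t,xX^\pi_t)$ is a martingale. By Itô's formula its drift $\mathcal A^{\pi_t}J-J_\tau$ vanishes almost everywhere. By strict concavity, $\pi^*$ is the only maximizer even among the admissible boundary points of $D$. This proves b).

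*Step 4: backward uniqueness.* Suppose that $\rho(\tau_*,\cdot)\equiv\gamma$. Then there is a constant $c$ such that

$$q:=w_s-(1-\gamma)w-c$$

vanishes at time $\tau_*$. For $\pi=\pi^*(\tau,e^s)$, the nonnegative function $h\mapsto(\partial_\tau-L^\pi)w(\tau,s+h)$ vanishes at $h=0$, and hence so does its derivative. Therefore $w_s$, $w$ and the constants all solve the linear equation $q_\tau=L^{\pi^*}q$, and so does $q$.

We apply the Dirichlet quotient method of Bardos and Tartar (1973). Fix $\tau_1\in(0,\tau_*)$ and put $v:=q/\cosh(ns)$. By c) and (5.4), for large $n$ the functions $v,v_s,v_{ss},v_\tau$ decay exponentially in $s$, uniformly on $[\tau_1,\tau_*]$. The coefficient $a=a(\pi^*)$ is Lipschitz and bounded away from zero. With norms and scalar products in $L^2(\mathbb R)$, put

$$Av:=-(av_s)_s+v,\qquad r:=v_\tau+Av.$$

Since $|q(\tau,s+\ell)-q(\tau,s)|\le\int_{-\ell_0}^{\ell_0}|q_s(\tau,s+t)|\,dt$, the equation for $q$ implies $\|r\|^2\le C(Av,v)$.

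Assume that $v(\tau_1,\cdot)\ne0$. Up to the first time at which $v$ vanishes, let $\Lambda:=(Av,v)/\|v\|^2$. Using $(Av-\Lambda v,v)=0$, we obtain for almost all $\tau$

$$\Lambda'\,\|v\|^2=\int a_\tau v_s^2\,ds-2\|Av-\Lambda v\|^2+2(Av-\Lambda v,r)\le C(Av,v).$$

Thus $\Lambda'\le C\Lambda$, and $\Lambda$ stays bounded. It follows that

$$\frac{d}{d\tau}\log\|v\|\ge-\Lambda-C\sqrt\Lambda$$

is bounded below. So $v$ cannot vanish at any time up to $\tau_*$, which is a contradiction.

Hence $q(\tau_1,\cdot)=0$ for every $\tau_1\in(0,\tau_*)$, i.e. $J(\tau_1,\cdot)$ is an affine function of $U_\gamma$. Letting $\tau_1\downarrow0$ and using a), the same holds for $U$. This proves d). $\square$
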